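\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wnp}{\mathcal{W}^{n,p}}
\newcommand{\Wsp}{\mathcal{W}^{s,p}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\textnormal{NN}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Approximation Rates for Deep Networks\\ with Time-Dependent Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well a deep network with time-dependent parameters can follow a path of Sobolev functions together with its time derivatives. For a $C^m$ path in $\Wnp$ and errors in $\Wsp$, Hao, Wang, Xu, and Yang obtained the rate $(NL)^{-r}$, $r=(n-s)/d$, with ReLU and squared ReLU networks of width $N$ and depth $L$. We construct $C^m$ parameters that approximate the path and its first $m-1$ time derivatives at the rate $(N^2L^2\log N)^{-r}$. The $m$-th derivative behaves differently. If it is only bounded and continuous, its optimal rate is $(N^2L)^{-r}$ for all sufficiently large $N$ and $L$. If its modulus of continuity is $(\log 1/h)^{-\beta}$ with $\beta\neq r$, we obtain the rate
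\[
(N^2L)^{-r}(L\log N)^{-\min\{\beta,r\}}.
\]
We prove a matching lower bound for bounded width, for depth $\OO(\log N)$, and for polynomial depth with $\OO(\log N)$ squared neurons on each path through the network. In these regimes the rate $(N^2L^2\log N)^{-r}$ holds if and only if $\beta>r$, and the optimal error for an arbitrary modulus is determined up to a factor $\log(L\log N)$.
\end{abstract}

\section{Introduction}

Evolution equations in many variables arise throughout science and engineering, and deep neural networks (DNNs) offer a way to discretize them without a mesh. One approach treats time as an additional input of the network \cite{AG,DM}. Another uses the network for the spatial variable only and lets its parameters move in time. Evolutional DNNs \cite{DZ}, neural Galerkin schemes \cite{BPV}, regularized dynamical parametric approximation \cite{FLLN}, and the Neural Energy Descent (NED) of Hao, Wang, Xu, and Yang \cite{NED} are of the second kind. For these methods it is not enough that a good network exists at each instant. The networks must be joined by a differentiable parameter path, and their velocity must be close to the velocity of the solution.

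The approximation of a single function is well understood. Bit extraction \cite{BMM,BHLM} allows a deep network to converge faster than its number of parameters suggests \cite{Yar,YZ,LSYZ,SYZ,Siegel,Yang}, a phenomenon known as super-convergence. For ReLU networks of width $N$ and depth $L$, Nagler \cite{Nagler} recently reached the uniform error $(N^2L^2\log N)^{-n/d}$ on H\"older balls of every order $n$. For targets in $\Wnp$ and errors in $\Wsp$, networks with ReLU and squared ReLU activations attain $(NL)^{-2r}$ up to logarithmic factors, where $r=(n-s)/d$ \cite{YYX,YWYX}. All these constructions round the target, so their parameters jump when the target moves.

Less is known for moving targets. Gaby and Ye \cite{GY} show that the tangent spaces of a sufficiently large network can approximate the right-hand side of an evolution equation. The closest work to ours is the main Sobolev theorem of \cite{NED}, which gives the rate $(NL)^{-r}$ with parameters of class $C^m$ in time, and its corollary, which gives the same rate for the residual. It is argued there from the theorem of DeVore, Howard, and Micchelli \cite{DHM} that nearly optimal rates are incompatible with continuous parameters. That theorem, however, concerns parameter selections that are continuous on a whole Sobolev ball, and it does not restrict a single path.

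This paper shows that the real obstruction lies in the highest time derivative, and measures it. Smooth parameters cost only a constant factor. For a bounded $C^m$ path, the derivatives of order less than $m$ are also approximated at the rate $(N^2L^2\log N)^{-r}$. If the $m$-th derivative has modulus of continuity $\omega$, its error is governed by
\begin{equation}\label{eq:law}
(N^2L)^{-r}\Big(\frac1b\sum_{j=0}^{b-1}\omega(2^{-j})^{1/r}\Big)^r ,
\end{equation}
where $b$ is the number of bits that the network can read from one parameter. Our upper bound has $b\approx L\log N$. Our lower bound has the value of $b$ given by the VC-dimension estimates of \cite{BHLM}. When $\omega\equiv1$, the quantity \eqref{eq:law} does not depend on $b$, and super-convergence disappears.

The upper bound combines known storage and decoding devices, credited where they are used, with a different time step for each spatial scale. The lower bound is the main new argument. Its target branches randomly on a Cantor set of times, and we show that every path with nearly the same velocity gains entropy at each branching, until it has more entropy than the networks can carry. To our knowledge, neither super-convergence of time derivatives under time-dependent parameters nor a lower bound of the form \eqref{eq:law} has appeared before.

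The remaining sections are arranged as follows. Section \ref{sec:ned} recalls the semi-discretization used in NED. Section \ref{sec:main} states the main theorems and their corollaries. Section \ref{sec:con} concludes the paper, and the appendices contain the proofs.

\section{Semi-Discretization in NED}\label{sec:ned}

Let $\Omega=(0,1)^d$ and $\Omega_t=[0,\infty)$. NED solves a learning problem by following an evolution equation
\[
\partial_tu+\mL u=F\qquad\text{in }\Omega\times\Omega_t
\]
to its steady state. The operator $\mL$ is the identity in supervised learning and a differential operator when a PDE is solved. The semi-discretization replaces $u(x,t)$ by a network $\Phi(x;\theta(t))$, and its consistency is measured by the residual
\begin{equation}\label{eq:res}
(\partial_t+\mL)\big(\Phi(x;\theta(t))-u(x,t)\big).
\end{equation}

We view a function of $(x,t)$ as a path $t\mapsto f(t)$, and we read the space $\Wnp(\Omega)\times C^m(\Omega_t)$ of \cite{NED} as $C^m(\Omega_t;\Wnp(\Omega))$. For $f$ in this space and $0\le s\le n-1$, the theorem of \cite{NED} provides a network of width $N$ and depth $L$ with $\theta\in C^m(\Omega_t)$ and
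\begin{equation}\label{eq:old}
\|\Phi(\cdot;\theta(t))-f(t)\|_{\Wsp}\le C(NL)^{-(n-s)/d}\|f(t)\|_{\Wnp}.
\end{equation}
Since \eqref{eq:res} contains $\partial_t$, a better rate in \eqref{eq:old} improves the residual only if it comes with an estimate for time derivatives. We therefore study both.

\section{Deep Network Approximation Theory with Time Derivatives}\label{sec:main}

We begin with the networks and the targets. Throughout, $d,n,m\ge1$ are integers, $1\le p\le\infty$, $s\in\{0,\dots,n-1\}$, and $r=(n-s)/d$. We write $\log$ for $\log_2$. Positive constants $c,C$ depend only on $d,n,m,p$, and on $\beta$ when it occurs.

\begin{definition}
A $\sigma_2$-NN \cite{NED} is a fully connected feedforward network with an affine output layer in which each hidden neuron has an activation $z\mapsto\alpha z_++\alpha' z\,z_+$, where $z_+=\max\{z,0\}$. The vector $\theta$ consists of the weights, the biases, and the pairs $(\alpha,\alpha')$. The depth is the number of hidden layers.

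A neuron is \emph{quadratic} if $\alpha'\ne0$. The \emph{quadratic depth} is the largest number of quadratic neurons on a directed path whose edges have nonzero weights. We write $\NN(N,L,q)$ for the functions realized with width at most $N$, depth at most $L$, and quadratic depth at most $q$.
\end{definition}

The choice $q=L$ gives all $\sigma_2$-NNs. The networks constructed in \cite{NED} have bounded quadratic depth, and those of \cite{YWYX} have $q=\OO(\log L)$.

\begin{definition}
A \emph{modulus} is a nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(1)=1$ and $\omega(h)/h$ is nonincreasing. The class $\F^m_\omega$ consists of all $f\in C^m(\Omega_t;\Wnp(\Omega))$ with
\[
\|\partial_t^jf(t)\|_{\Wnp}\le1\quad(0\le j\le m),\qquad
\|\partial_t^mf(t)-\partial_t^mf(t')\|_{\Wnp}\le2\omega(|t-t'|)\quad(0<|t-t'|\le1).
\]
\end{definition}

Our main examples are
\[
\omega_\beta(h)=\Big(1+\frac{\ln(1/h)}{1+\beta}\Big)^{-\beta},\qquad\beta\ge0 .
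\]
The case $\beta=0$ is the whole unit ball of $C^m(\Omega_t;\Wnp)$. A bounded $C^m$ path with a H\"older continuous $m$-th derivative lies in a multiple of $\F^m_{\omega_\beta}$ for every $\beta$. The rates are expressed through
\[
P=N^2L,\qquad b=L\lceil\log N\rceil,\qquad b_q=L\min\{N,\ q+\lceil\log(NL)\rceil\},
\]
and the mean
\[
A_\omega(k)=\Big(\frac1k\sum_{j=0}^{k-1}\omega(2^{-j})^{1/r}\Big)^r .
\]
Directly from the definition,
\begin{equation}\label{eq:mono}
(k/k')^rA_\omega(k)\le A_\omega(k')\le A_\omega(k)\qquad(k\le k'),
\end{equation}
and, since $\omega_\beta(2^{-j})\asymp(1+j)^{-\beta}$,
\begin{equation}\label{eq:Abeta}
A_{\omega_\beta}(k)\asymp k^{-\min\{\beta,r\}}\quad(\beta\ne r),\qquad A_{\omega_r}(k)\asymp k^{-r}(\log 2k)^r .
\end{equation}

There are constants $N_0,L_0,q_0$, depending only on $d,n,m,p$, for which the next two theorems hold. In both, $N\ge N_0$, $L\ge L_0$, and $\Phi$ has width $N$, depth $L$, and quadratic depth at most $q_0$ at all times. Each parameter path serves all $s\in\{0,\dots,n-1\}$ at once. The first theorem improves \eqref{eq:old} with no additional assumption on $f$.

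\begin{theorem}\label{thm:values}
Let $f\in C(\Omega_t;\Wnp)$.
\begin{enumerate}[label=(\roman*)]
\item There is a parameter path $\theta$ such that, whenever $f\in C^j(\Omega_t;\Wnp)$ for some $j\ge0$, we have $\theta\in C^j(\Omega_t)$ and
\[
\|\partial_t^j(\Phi(\cdot;\theta(t))-f(t))\|_{\Wsp}\le C(N^2L)^{-r}\|\partial_t^jf(t)\|_{\Wnp}.
\]
\item For every continuous $\rho>0$ with $\rho(t)\ge\|f(t)\|_{\Wnp}$, there is $\theta\in C^\infty(\Omega_t)$ with
\[
\|\Phi(\cdot;\theta(t))-f(t)\|_{\Wsp}\le C(N^2L^2\log N)^{-r}\rho(t).
\]
\end{enumerate}
\end{theorem}

The path in (ii) switches rapidly between stored networks, and its velocity can be far from $\partial_tf$. Our main upper bound controls the time derivatives as well.

\begin{theorem}\label{thm:upper}
For every modulus $\omega$ and every $f\in\F^m_\omega$, there is $\theta\in C^m(\Omega_t)$ such that $g(t)=\Phi(\cdot;\theta(t))$ lies in $C^m(\Omega_t;\Wnp)$ and the following hold for all $t$.
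\begin{enumerate}[label=(\roman*)]
\item For $0\le j\le m-1$,
\[
\|\partial_t^j(g-f)(t)\|_{\Wsp}\le C(N^2L^2\log N)^{-r}.
\]
\item The highest derivative satisfies
\[
\|\partial_t^m(g-f)(t)\|_{\Wsp}\le C(N^2L)^{-r}A_\omega(b)\log(2b).
\]
\item If $\omega=\omega_\beta$ and $\beta\ne r$, then
\[
\|\partial_t^m(g-f)(t)\|_{\Wsp}\le C(N^2L)^{-r}(L\log N)^{-\min\{\beta,r\}}.
\]
\end{enumerate}
\end{theorem}

The lower bound uses one target for all architectures. It assumes nothing about the size or the regularity of the parameters.

\begin{theorem}\label{thm:lower}
For every modulus $\omega$ and every $s$, there is $f\in\F^m_\omega$, smooth in $(x,t)$, with the following property. Let $N\ge2$, $L\ge1$, and $0\le q\le L$. If $g\in C^m(\Omega_t;\Wsp)$ and $g(t)\in\NN(N,L,q)$ for all $t$, then
\[
\sup_{t\in\Omega_t}\|\partial_t^m(g-f)(t)\|_{\Wsp}\ge c\,(N^2L)^{-r}A_\omega(b_q).
\]
\end{theorem}

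To compare the two bounds, define
\[
\mathcal{E}_\omega(N,L,q)=\sup_{f\in\F^m_\omega}\ \inf_\theta\ \max_{0\le j\le m}\ \sup_{t\in\Omega_t}\|\partial_t^j(\Phi(\cdot;\theta(t))-f(t))\|_{\Wsp}.
\]
The infimum runs over the $C^m$ parameter paths of width $N$, depth $L$, and quadratic depth at most $q$ whose realization lies in $C^m(\Omega_t;\Wsp)$.

\begin{corollary}\label{cor:sharp}
Let $N\ge N_0$, $L\ge L_0$, and $q_0\le q\le L$.
\begin{enumerate}[label=(\roman*)]
\item With no further restriction, $\mathcal{E}_{\omega_0}(N,L,q)\asymp(N^2L)^{-r}$.
\item Suppose that
\begin{equation}\label{eq:regime}
\min\{N,\ q+\log L\}\le\kappa\log N .
\end{equation}
Then, with constants that also depend on $\kappa$,
\[
\mathcal{E}_{\omega_\beta}(N,L,q)\asymp(N^2L)^{-r}(L\log N)^{-\min\{\beta,r\}}\qquad(\beta\ne r),
\]
and every modulus satisfies
\[
c\,P^{-r}A_\omega(b)\le\mathcal{E}_\omega(N,L,q)\le C\,P^{-r}A_\omega(b)\log(2b).
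\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds come from Theorem \ref{thm:upper} and $A_\omega(b)\ge b^{-r}$. The lower bounds come from Theorem \ref{thm:lower}. In (i) we have $A_{\omega_0}\equiv1$. In (ii), condition \eqref{eq:regime} gives $b\le b_q\le Cb$, and we apply \eqref{eq:mono} and \eqref{eq:Abeta}.
\end{proof}

Condition \eqref{eq:regime} holds for all $\sigma_2$-NNs of bounded width and for all $\sigma_2$-NNs of depth $\OO(\log N)$. It also holds when $L\le N^{\OO(1)}$ and $q=\OO(\log N)$. As the networks grow within these regimes, the rate $(N^2L^2\log N)^{-r}$ is possible on $\F^m_\omega$ only under the Dini-type condition $\sum_j\omega(2^{-j})^{1/r}<\infty$. For $\omega_\beta$, it is possible exactly when $\beta>r$.

We finally return to the residual, for which \cite{NED} gives the rate $(NL)^{-(n-s)/d}$.

\begin{corollary}\label{cor:res}
Let $u\in\F^1_{\omega_\beta}$ with $\beta\ne n/d$, and let $\mL$ be a linear differential operator in $x$ of order $s\le n-1$ with bounded coefficients. For $N\ge N_0$ and $L\ge L_0$, there is a $\sigma_2$-NN of width $N$ and depth $L$ with $\theta\in C^1(\Omega_t)$ such that, for all $t$,
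\begin{multline*}
\|(\partial_t+\mL)(\Phi(\cdot;\theta(t))-u(t))\|_{L^p}\\
\le C_{\mL}\Big[(N^2L^2\log N)^{-(n-s)/d}+(N^2L)^{-n/d}(L\log N)^{-\min\{\beta,n/d\}}\Big].
\end{multline*}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:upper} with $m=1$. Use (i) in $\Wsp$ for the term with $\mL$, and (iii) in $L^p$ for the term with $\partial_t$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that super-convergence is compatible with smooth parameter paths and with the approximation of time derivatives, and that it is limited by the modulus of continuity of the highest derivative. Two gaps remain. For general moduli, including $\omega_r$, our bounds differ by a factor $\log(2b)$. Outside \eqref{eq:regime}, they also reflect the difference between $b$ and $b_q$, which is already present in the VC-dimension bounds of \cite{BHLM}. Like \eqref{eq:old}, our theorems concern the existence of parameter paths. They give no bound on $\theta$ or $\dot\theta$, and they do not describe the path computed by NED. The target in Theorem \ref{thm:lower} is not claimed to solve an autonomous equation.

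\appendix

\section{Notations and Definitions}

\subsection{Deep Neural Networks}

Fix $N\ge2$ and $L\ge1$. We use the following conventions.
\begin{itemize}
\item A network has \emph{size $(N,L)$} if its width is at most $CN$, its depth is at most $CL$, and its quadratic depth is at most $C$. It is \emph{small} if its width and depth are at most $C$. Its weights are not restricted.
\item A family of networks with a common architecture is \emph{polynomial in} a vector if its parameters are polynomials in the entries of that vector.
\item The identity $z=z_+-(-z)_+$ needs no quadratic neuron. Hence a number can be carried through layers, and a network can be embedded in a larger architecture. The square $z^2=z\,z_++(-z)(-z)_+$, and so the product of two numbers, is computed exactly by a small network.
\item A bounded number of compositions, sums, and products preserves size $(N,L)$. Any number of networks can be added \emph{in parallel}, so that the widths add. They can also be added \emph{in series}, so that the depths add, while $\OO(1)$ further neurons per layer carry the input and the partial sum. In both cases the quadratic depth is the maximum over the summands, because the partial sum feeds no summand. All these operations preserve polynomial dependence.
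\end{itemize}

The next three lemmas are versions of known devices: storage of $N^2L$ real numbers \cite{DDFHP}, extraction of $\log N$ bits per layer \cite{BHLM,SYZ}, and encoding of integer vectors with bounded $\ell^1$-norm \cite{Siegel,Yang}. We prove them in the form that we need.

\begin{lemma}\label{lem:table}
Let $M\le CP$, let $i_0<\dots<i_M$ be integers, and let $v\in\R^M$. There is a network of size $(N,L)$, polynomial in $v$, that maps every integer $i\in[i_l,i_{l+1})$ to $v_l$, for $0\le l<M$.
\end{lemma}

\begin{proof}
For integers $i$ and $i'$, we have $\one[i\ge i']=(i-i'+1)_+-(i-i')_+$. Let first $M=N^2$. One layer computes $e_a=\one[i_{aN}\le i<i_{(a+1)N}]$ for $0\le a<N$. The numbers
\[
i'_l=\sum_ae_ai_{aN+l}\quad(0\le l\le N),\qquad v'_l=\sum_ae_av_{aN+l}\quad(0\le l<N)
\]
are linear in the $e_a$. Two further layers of width $\OO(N)$ compute $\sum_lv'_l\one[i'_l\le i<i'_{l+1}]$. This is the required value, and it is zero for integers outside $[i_0,i_M)$. In general, pad the table with zeros, cut it into $\OO(L)$ tables of length $N^2$, and add their networks in series.
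\end{proof}

\begin{lemma}\label{lem:scan}
Let $\ell\le Cb$ and $\tau\in\R^\ell$. Let $g_1,\dots,g_\ell$ be small networks with input $(y,z)$, where $y$ has bounded dimension and $z\in\R$. There is a network of size $(N,L)$, polynomial in $\tau$, that maps $(w,y)$ to
\[
\sum_{l=1}^\ell\tau_l\,w_l\,g_l(y,\,w_1+\dots+w_l)
\]
whenever $w$ is within $1/4$ of the integer $\sum_l2^{\ell-l}w_l$, with $w_l\in\{0,1\}$.
\end{lemma}

\begin{proof}
Let $\bar w$ be the integer nearest to $w$. For every integer $i$,
\[
\one[\bar w\ge i]=2(w-i+\tfrac34)_+-2(w-i+\tfrac14)_+ .
\]
For $\gamma\le\min\{\ell,\lceil\log N\rceil\}$, the leading $\gamma$ bits of $\bar w$ are linear combinations of the indicators $\one[\bar w\ge i2^{\ell-\gamma}]$, $1\le i<2^\gamma$. They are thus computed by at most $4N$ ReLU neurons. Subtract their contribution from $w$, evaluate the corresponding $\gamma$ terms of the sum in parallel, and add these to an accumulator. This stage has bounded depth and width $\OO(N)$. Repeat it $\OO(L)$ times, carrying $y$, the rest of $w$, the sum of the bits read so far, and the accumulator. The evaluated terms feed only the accumulator, so the quadratic depth is bounded.
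\end{proof}

With $g_l=1$ and $\tau_l=2^{\ell-l}$, this network rounds $w$ to $\bar w$.

\begin{lemma}\label{lem:int}
If $z\in\Z^M$ and $M+\|z\|_{\ell^1}\le CPb$, then a network of size $(N,L)$ maps each $i\in\{1,\dots,M\}$ to $z_i$.
\end{lemma}

\begin{proof}
Treating positive and negative parts separately, assume $z\ge0$. Give the index $i$ the weight $1+z_i$. Divide the indices into nonempty consecutive blocks, extending each block as long as its weight stays at most $b$. A block of weight greater than $b$ is a single index, and we call it heavy. Two consecutive blocks weigh more than $b$, so there are $\OO(P)$ blocks.

For a block that is not heavy and starts at $i_0$, form a word of $b$ bits: write $z_{i_0}$ ones, a zero, $z_{i_0+1}$ ones, a zero, and so on through the block, and pad with zeros. For $i$ in this block,
\[
z_i=\sum_{l=1}^bw_l\,\one[\,l-(w_1+\dots+w_l)=i-i_0\,].
\]
Give each heavy block the zero word. By Lemma \ref{lem:table}, we can retrieve from $i$ the start of its block, the word of its block, and a number that equals $z_i$ on heavy blocks and zero otherwise. Evaluate the sum by Lemma \ref{lem:scan} and add this number.
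\end{proof}

For the lower bound we count network outputs by the method of \cite{GJ,BMM,BHLM}. We use Warren's bound \cite{Warren} in the following form: $S\ge1$ real polynomials of degree at most $D\ge1$ in $k$ variables have at most
\begin{equation}\label{eq:warren}
(8eDS)^k
\end{equation}
sign patterns in $\{-,0,+\}^S$. This follows from \cite[Corollary 2.1]{GJ} if $S\ge k$, and it is trivial otherwise.

The \emph{state} of a neuron at $x$ records whether its pre-activation is positive. Freezing all states at their values at $x$ turns a network $\Phi$ into a polynomial. Let $\mathcal{D}\Phi(x)$ be the derivative $\partial_1^s$ of this polynomial at $x$. If $\Phi\in\Wsp(\Omega)$, then $\mathcal{D}\Phi$ equals the weak derivative $\partial_1^s\Phi$ almost everywhere. To see this, consider each of the finitely many sets on which the states are constant, and use $s$ times that the weak gradient of a Sobolev function vanishes almost everywhere on its zero set \cite[Lemma 7.7]{GT}.

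\begin{lemma}\label{lem:count}
Let $0\le q\le L$, $\mu\ge1$, and $M\le(NL)^\mu$. Fix points $x_1,\dots,x_M$, coefficients $\gamma_1,\dots,\gamma_{2m}$, and thresholds $z_1,\dots,z_T$. As $\Phi_1,\dots,\Phi_{2m}$ range over the networks defining $\NN(N,L,q)$, the numbers
\[
\sum_{l=1}^{2m}\gamma_l\,\mathcal{D}\Phi_l(x_i)-z_j\qquad(1\le i\le M,\ 1\le j\le T)
\]
have at most $\exp\big(CP(\mu b_q+\log T)\big)$ sign patterns.
\end{lemma}

\begin{proof}
Embed each network in the full architecture of width $N$ and depth $L$, which has $k\le CP$ parameters. Fix which parameters vanish, at the cost of a factor $2^k$ per network.

Suppose that the states are frozen. Consider a neuron in layer $i$, and let $\ell$ be the largest number of quadratic neurons on a path ending at it. By induction, its output has degree at most $2i2^\ell$ in $\theta$. Indeed, the degree is at most $2+2(i-1)2^\ell$ if the neuron is not quadratic, and at most $1+2(1+2(i-1)2^{\ell-1})$ if it is. Hence all pre-activations, and $\mathcal{D}\Phi$, have degree at most $D=2L2^q+1$ in $\theta$.

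We count the states of one network at the $M$ points in two ways. First, once the states of the earlier layers are known, those of the next layer are determined by $MN$ fixed polynomials. By \eqref{eq:warren}, there are at most $(8eDMN)^{kL}$ possibilities in all. Second, list the pre-activation of every neuron at every point for every choice of the earlier states. The signs of these at most $MNL2^{NL}$ polynomials determine all states, which gives at most $(8eDMNL2^{NL})^k$ possibilities. The smaller of the two bounds is at most $\exp(CP\mu b_q)$.

When the states of all $2m$ networks are fixed, the numbers in the lemma are $MT$ polynomials of degree at most $D$ in $2mk$ variables. They have at most $(8eDMT)^{2mk}$ sign patterns. Since $\log(DM)\le C\mu b_q$, the lemma follows.
\end{proof}

The point of this count is that $\log T$ is multiplied by $P$ and not by $Pb_q$.

\subsection{Sobolev Spaces and Splines}

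Let $\phi$ be the tensor product of $d$ cardinal B-splines of degree $n$ \cite{Sch}. It lies in $\mathcal{W}^{n,\infty}(\R^d)$ and is supported in $[0,n+1]^d$. Each factor is a linear combination of the functions $(z-l)_+^n$, $0\le l\le n+1$, so $\phi$ is a small network. Put $R=8(n+2)$ and $\I_k=\Z^d\cap[-R,2^k+R]^d$. For $v\in\R^{\I_k}$, let
\[
S_kv(x)=\sum_{\nu\in\I_k}v_\nu\,\phi(2^kx-\nu),\qquad|v|_k=2^{-kd/p}\|v\|_{\ell^p}.
\]
Bounded overlap of the supports and H\"older's inequality give
\begin{equation}\label{eq:synth}
\|S_kv\|_{\Wsp(\Omega)}\le C2^{ks}|v|_k,\qquad\|v\|_{\ell^1}\le C2^{kd}|v|_k .
\end{equation}
We recall the standard multilevel decomposition.

\begin{lemma}\label{lem:spline}
There are bounded linear maps $c_k,d_k:\Wnp(\Omega)\to\R^{\I_k}$ such that
\[
\|f-S_kc_kf\|_{\Wsp}\le C2^{-k(n-s)}\|f\|_{\Wnp}\qquad(k\ge0)
\]
and, for $k\ge1$,
\[
S_kc_kf-S_{k-1}c_{k-1}f=2^{-kn}S_kd_kf\ \text{ on }\Omega,\qquad|d_kf|_k\le C\|f\|_{\Wnp}.
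\]
\end{lemma}

\begin{proof}
Extend $f$ to $\Wnp(\R^d)$ by Stein's bounded linear extension \cite[Chapter VI]{Stein}. The integer shifts of $\phi$ that do not vanish on $[0,1]^d$ are linearly independent there. Hence there is a bounded function $\tilde\phi$ supported in $[0,1]^d$ with $\int\phi(x-\nu)\tilde\phi(x)\,dx=\delta_{\nu0}$. Define
\[
(c_kf)_\nu=2^{kd}\int f(x)\tilde\phi(2^kx-\nu)\,dx,\qquad\Pi_kf=\sum_{\nu\in\Z^d}(c_kf)_\nu\,\phi(2^k\cdot-\nu).
\]
The operator $\Pi_k$ is a local projection, uniformly bounded in $L^p$, and it reproduces polynomials of degree less than $n$.

The Bramble--Hilbert lemma \cite[Lemma 4.3.8]{BS} states that on a cube of diameter $h$ there is such a polynomial whose error in the $\mathcal{W}^{j,p}$-seminorm is at most $Ch^{n-j}|f|_{\Wnp}$ for all $j\le n$. Apply it on a fixed dilate of each grid cube, use the first estimate of \eqref{eq:synth} locally, and sum over the cubes. This gives $\|f-\Pi_kf\|_{\Wsp(\R^d)}\le C2^{-k(n-s)}\|f\|_{\Wnp}$.

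The spline spaces are nested, so $\Pi_kf-\Pi_{k-1}f$ is a spline of level $k$, with $L^p$-norm at most $C2^{-kn}\|f\|_{\Wnp}$. Put $d_kf=2^{kn}c_k(\Pi_kf-\Pi_{k-1}f)$ and use $|c_kg|_k\le C\|g\|_{L^p}$. The indices outside $\I_k$ do not contribute on $\Omega$.
\end{proof}

\subsection{Entropy}

We write $H$ for Shannon entropy and $I$ for mutual information, with natural logarithms. Entropy is taken only of discrete variables, although we may condition on continuous ones. If $U$ is integer valued and $\E|U|\le\mu$ with $\mu>0$, then
\begin{equation}\label{eq:ent}
H(U)\le\ln(1+2\mu)+\mu\ln(1+1/\mu)\le\min\{3\sqrt\mu,\ 1+\ln(1+2\mu)\}.
\end{equation}
The first inequality is Gibbs' inequality for the distribution proportional to $(\mu/(1+\mu))^{|i|}$. The second uses $\ln(1+z)\le\min\{z,\sqrt z\}$. We also use that, if $\xi$ is uniform on $[0,1)$ and $k$ is a positive integer, then
\begin{equation}\label{eq:dither}
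\E\big|\lfloor k(z+\xi)\rfloor-\lfloor k(z'+\xi)\rfloor\big|=k|z-z'|\qquad(z,z'\in\R).
\end{equation}

\section{Deep Network Approximation of Paths in the Sobolev Space}

\subsection{Preliminaries for Multilevel Splines and Parameter Paths}

We will represent splines by networks exactly, so that time derivatives can be estimated on the splines alone. The first lemma uses shifted grids and a cut-off to remove the region where a network cannot locate $x$, in the spirit of \cite{YZ,YWYX}.

\begin{lemma}\label{lem:glue}
Let $k\le Cb$, and let the functions $G_\nu$, $\nu\in\I_k$, vanish outside $[0,n+2]^d$. Suppose that a network of size $(N,L)$ maps $(\nu,y)$ to $G_\nu(y)$ for all $\nu\in\I_k$ and $y\in\R^d$. Then $\sum_\nu G_\nu(2^kx-\nu)$ is realized on $\Omega$ by a network of size $(N,L)$. Polynomial dependence is preserved.
\end{lemma}

\begin{proof}
It suffices to treat the indices in one class $\mu+R\Z^d$, where $\mu\in\{-R,\dots,-1\}^d$. Put $z=(2^kx-\mu)/R\in[0,2^{k+1}]^d$. The term with $\nu=\mu+Rj$ vanishes unless $z-j\in[0,1/8]^d$.

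The function $Z(u)=\dist(u,2\Z)$ satisfies $Z(NZ(u))=Z(Nu)$, and one layer of $N$ ReLU neurons computes $Z(Nu)$ on $[0,1]$. Therefore $\dist(z_i,\Z)=Z(2z_i)/2$ is computed by $\lceil(k+2)/\log N\rceil=\OO(L)$ such layers. It follows that
\[
\chi(z)=\prod_{i=1}^d\min\{1,\,(2-8\dist(z_i,\Z))_+\}
\]
has size $(N,L)$. Let $\hat\jmath$ be the result of applying the rounding network of Lemma \ref{lem:scan}, with $k+2$ bits, to each $z_i$. Put $\hat\nu=\mu+R\hat\jmath$, evaluate the given network at $(\hat\nu,2^kx-\hat\nu)$, and multiply by $\chi(z)$.

If $\dist(z_i,\Z)\ge1/4$ for some $i$, then $\chi(z)=0$ and all terms of the class vanish. Otherwise the rounding is exact, $\hat\nu\in\I_k$, and only the term $\hat\nu$ can be nonzero. When it is nonzero, $\chi(z)=1$. So the output is correct in every case.
\end{proof}

Define the integers $k_0,K\ge0$ by
\[
2^{k_0d}\le P<2^{(k_0+1)d},\qquad2^{Kd}\le b<2^{(K+1)d}.
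\]
At level $k_0$ we store arbitrary real coefficients. At the next $K$ levels we store finitely many digits of each coefficient. Keeping the fine information in one word per coarse cell goes back to \cite{Yar}.

\begin{lemma}\label{lem:rep}
\begin{enumerate}[label=(\roman*)]
\item For $v\in\R^{\I_{k_0}}$, the spline $S_{k_0}v$ is realized on $\Omega$ by a network of size $(N,L)$ that is polynomial in $v$.
\item Let $D_1,\dots,D_K$ be positive integers with $\sum_i2^{id}D_i\le Cb$. Let $v_i\in(2^{-D_i}\Z)^{\I_{k_0+i}}$ satisfy $|v_i|_{k_0+i}\le C$. Then $\sum_{i=1}^K\tau_iS_{k_0+i}v_i$ is realized on $\Omega$ by a network of size $(N,L)$ that is polynomial in $\tau\in\R^K$.
\end{enumerate}
\end{lemma}

\begin{proof}
An affine map enumerates $\I_k$ by consecutive integers, so Lemmas \ref{lem:table} and \ref{lem:int} apply to vectors indexed by $\I_k$. Part (i) follows from Lemmas \ref{lem:table} and \ref{lem:glue} with $G_\nu=v_\nu\phi$, since $|\I_{k_0}|\le CP$ and $k_0\le\log P\le Cb$. For (ii), split each coefficient into its integer part and its fractional part.

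\textbf{Step 1 (Fractional parts).} Write $\nu\in\I_{k_0+i}$ as $\nu=2^i\iota+\nu'$ with $\iota\in\I_{k_0}$ and $\nu'\in\{0,\dots,2^i-1\}^d$. Let $w_{\iota,i,\nu',l}$ be the $l$-th binary digit of the fractional part of $(v_i)_\nu$, and let it be zero if $2^i\iota+\nu'\notin\I_{k_0+i}$. The fractional parts contribute $\sum_\iota G_\iota(2^{k_0}x-\iota)$, where
\[
G_\iota(y)=\sum_{i=1}^K\sum_{\nu'}\sum_{l=1}^{D_i}\tau_i\,w_{\iota,i,\nu',l}\,2^{-l}\phi(2^iy-\nu').
\]
This function vanishes outside $[0,n+2]^d$. It involves $\sum_i2^{id}D_i\le Cb$ bits, which we arrange into one integer in an order that does not depend on $\iota$. Lemma \ref{lem:table} retrieves this integer from $\iota$, Lemma \ref{lem:scan} evaluates $G_\iota(y)$, and Lemma \ref{lem:glue} gives the sum over $\iota$.

\textbf{Step 2 (Integer parts).} Put $j=K+1-i$ and $k=k_0+i$. By \eqref{eq:synth}, the vector $z$ of integer parts at level $k$ satisfies
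\[
|\I_k|+\|z\|_{\ell^1}\le C2^{kd}\le C2^{-j}Pb .
\]
Let $(N_j,L_j)=(N,\lceil L/j^2\rceil)$ if $L\ge N$, and let $(N_j,L_j)=(\lceil N/j^2\rceil+1,L)$ otherwise. In both cases
\[
N_j^2L_j^2\lceil\log N_j\rceil\ge cj^{-6}Pb\ge c2^{kd},
\]
which also implies $k\le CL_j\lceil\log N_j\rceil$. By Lemmas \ref{lem:int} and \ref{lem:glue}, $S_kz$ has size $(N_j,L_j)$.

We have $K\le\log(NL)\le2\max\{N,L\}$. So $\sum_jL_j\le4L$ in the first case, and $\sum_jN_j\le6N$ in the second. Multiply the outputs by $\tau_i$, and add the networks in series or in parallel, respectively.
\end{proof}

The next lemma joins local parameter paths. It uses two copies of the network and reprograms each copy while its output is switched off.

\begin{lemma}\label{lem:patch}
Let $0\le j\le\infty$, and let $\mathcal{K}(t)$, $t\in\Omega_t$, be convex sets of functions on $\Omega$. Suppose that every time has a neighborhood in $\Omega_t$ carrying a $C^j$ parameter path of width $N$, depth $L$, and quadratic depth at most $q$ with $\Phi(\cdot;\theta(t))\in\mathcal{K}(t)$. Then such a path exists on all of $\Omega_t$, with width $2N$.
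\end{lemma}

\begin{proof}
Cover $\Omega_t$ by a locally finite sequence of relatively open bounded intervals $U_0,U_1,\dots$, each carrying a local path $\theta_i$, with $U_i\cap U_{i'}=\emptyset$ for $|i-i'|\ge2$. Take a smooth partition of unity with $\chi_i$ compactly supported in $U_i$. Take also smooth functions $\tilde\chi_i$, compactly supported in $U_i$, that equal $1$ on the support of $\chi_i$.

Let $\hat\theta_i$ be $\theta_i$ with its output layer multiplied by $\chi_i$. The $C^j$ path $\sum_{i\text{ even}}\tilde\chi_i\hat\theta_i$ realizes $\sum_{i\text{ even}}\chi_i\Phi(\cdot;\theta_i)$, because the output layer of $\hat\theta_i$ is zero wherever $\tilde\chi_i\ne1$. Scaling parameters does not increase the quadratic depth. Do the same for odd $i$ and add the two networks in parallel. At time $t$, the result is a convex combination of elements of $\mathcal{K}(t)$.
\end{proof}

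\subsection{Main Theorems}

For the upper bounds it suffices to construct networks of size $(N,L)$ for all $N\ge2$ and $L\ge1$. Applying the construction to $\lfloor N/C\rfloor$ and $\lfloor L/C\rfloor$ then gives width $N$ and depth $L$. By \eqref{eq:mono}, this changes the error bounds only by constant factors. We prove Theorem \ref{thm:upper} first, since Theorem \ref{thm:values} uses it.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Step 1 (Time steps).} For $1\le i\le K$ put $\ell_i=2^{-id}b$, so that $2^{(K-i)d}\le\ell_i<2^{(K+1-i)d}$. For each $s$, with its exponent $r$, let
\[
\Sigma_s=\sum_{j=0}^{b-1}\omega(2^{-j})^{1/r},\qquad J_{i,s}=\#\{0\le j<b:\ \omega(2^{-j})^{1/r}>\Sigma_s/\ell_i\}.
\]
The counted indices form an initial segment, and $J_{i,s}<\ell_i\le b$. So the index $J_{i,s}$ is not counted, that is,
\begin{equation}\label{eq:cut}
\ell_i^r\,\omega(2^{-J_{i,s}})\le\Sigma_s^r=b^rA_\omega(b).
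\end{equation}
Exchanging the order of summation and summing a geometric series gives
\[
\sum_i\frac{J_{i,s}}{\ell_i}=\sum_{j<b}\ \sum_{i:\ 1/\ell_i<\omega(2^{-j})^{1/r}/\Sigma_s}\frac1{\ell_i}\le\sum_{j<b}\frac{2\,\omega(2^{-j})^{1/r}}{\Sigma_s}=2 .
\]
Now set
\[
J_i=\max\Big\{\Big\lceil\frac{\ell_i}{\min\{i,K+1-i\}^2}\Big\rceil,\ J_{i,0},\dots,J_{i,n-1}\Big\},\qquad h_i=2^{-J_i}.
\]
Since $\sum_i1/\ell_i\le2$, we have $\sum_iJ_i/\ell_i\le C$, or equivalently
\begin{equation}\label{eq:budget}
\sum_{i=1}^K2^{id}J_i\le Cb .
\end{equation}

\textbf{Step 2 (The approximating path).} Let $v_i(t)=d_{k_0+i}f(t)$, with $d_k$ from Lemma \ref{lem:spline}. For $l\ge0$ and $0\le j\le m$, obtain $v_{i,l,j}$ by rounding each entry of $v_i^{(j)}(lh_i)$ to a nearest multiple of $h_i^{m+1}$. Then $|v_{i,l,j}|_{k_0+i}\le C$. Fix $\chi\in C_c^\infty((-1,1))$ with $\sum_{l\in\Z}\chi(t-l)=1$, and define
\[
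T_{i,l}(t)=\sum_{j=0}^m\frac{(t-lh_i)^j}{j!}\,v_{i,l,j},\qquad\tilde v_i(t)=\sum_{l\ge0}\chi(t/h_i-l)\,T_{i,l}(t).
\]
For $t\in\Omega_t$ with $|t-lh_i|\le h_i$ and for $j\le m$, Taylor's formula and $\omega(h)\ge h$ give
\[
|(v_i-T_{i,l})^{(j)}(t)|_{k_0+i}\le C\big(h_i^{m-j}\omega(h_i)+h_i^{m+1}\big)\le Ch_i^{m-j}\omega(h_i).
\]
By the Leibniz rule, applied to $v_i-\tilde v_i=\sum_l\chi(t/h_i-l)(v_i-T_{i,l})$,
\begin{equation}\label{eq:time}
|(v_i-\tilde v_i)^{(j)}(t)|_{k_0+i}\le Ch_i^{m-j}\omega(h_i)\qquad(t\in\Omega_t,\ 0\le j\le m).
\end{equation}
Our approximation is
\[
g(t)=S_{k_0}c_{k_0}f(t)+\sum_{i=1}^K2^{-(k_0+i)n}S_{k_0+i}\tilde v_i(t).
\]
It is a $C^m$ path in a finite-dimensional subspace of $\Wnp(\Omega)$.

\textbf{Step 3 (Smoothness of the parameters).} By Lemma \ref{lem:rep}(i), the first term of $g$ is a network of size $(N,L)$ with $C^m$ parameters. In a small neighborhood of a given time, at most two values of $l$ contribute to each $\tilde v_i$. There, the rest of $g$ is a sum of $2(m+1)$ expressions of the form $\sum_i\tau_i(t)S_{k_0+i}v_{i,l_i,j}$, with fixed vectors $v_{i,l_i,j}$ and smooth functions $\tau_i$. By \eqref{eq:budget}, Lemma \ref{lem:rep}(ii) applies to each of them with $D_i=(m+1)J_i$. Thus $g$ is locally realized by $C^m$ parameter paths of size $(N,L)$, which we embed in a common architecture. Lemma \ref{lem:patch} with $\mathcal{K}(t)=\{g(t)\}$ gives a $C^m$ parameter path that realizes $g$ on all of $\Omega_t$.

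\textbf{Step 4 (Error estimates).} The maps $c_k$ and $d_k$ commute with $\partial_t$. By Lemma \ref{lem:spline}, \eqref{eq:synth}, and \eqref{eq:time},
\begin{align*}
\|\partial_t^j(g-f)(t)\|_{\Wsp}&\le C2^{-(k_0+K)(n-s)}+C\sum_{i=1}^K2^{-(k_0+i)(n-s)}h_i^{m-j}\omega(h_i)\\
&\le C(Pb)^{-r}\Big(1+\sum_{i=1}^K\ell_i^r\,h_i^{m-j}\omega(h_i)\Big).
\end{align*}

Let $j<m$. With $l=K+1-i$ we have $J_i\ge2^{(l-1)d}/l^2$. So the last sum is at most $\sum_{l\ge1}2^{ldr}\,2^{-2^{(l-1)d}/l^2}\le C$. This proves (i).

Let $j=m$. By \eqref{eq:cut}, the sum is at most $Kb^rA_\omega(b)$. Since $K\le\log b$ and $b^rA_\omega(b)\ge1$, this proves (ii).

Finally, let $j=m$ and $\omega=\omega_\beta$, so that $\omega(h_i)\le CJ_i^{-\beta}$. If $\beta>r$, the sum is at most $C\sum_i\ell_i^{r-\beta}(K+1-i)^{2\beta}\le C$. If $\beta<r$, it is at most $C\sum_i\ell_i^{r-\beta}i^{2\beta}\le Cb^{r-\beta}$. This proves (iii).
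\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:values}]
For (i), realize $S_{k_0}c_{k_0}f(t)$ by Lemma \ref{lem:rep}(i), and apply Lemma \ref{lem:spline} to $\partial_t^jf(t)$.

For (ii), fix $t_0$ and apply Theorem \ref{thm:upper}(i) to the constant path $f(t_0)/\rho(t_0)$. After rescaling, we obtain a network $\Phi_0$ with $\|\Phi_0-f(t_0)\|_{\Wsp}\le C(Pb)^{-r}\rho(t_0)$ for all $s$. By continuity, for $t$ near $t_0$ the same network belongs to the convex set
\[
\mathcal{K}(t)=\{g:\ \|g-f(t)\|_{\Wsp}\le2C(Pb)^{-r}\rho(t)\text{ for }0\le s\le n-1\}.
\]
Constant parameter paths are smooth, so Lemma \ref{lem:patch} applies with $j=\infty$.
\end{proof}

We turn to the lower bound. The target will branch at the time scales $\lambda^j$, $0\le j<J$, and each branching at scale $\lambda^j$ will prescribe $M_j$ random coordinates of a velocity. We show that, at some time, any path following the target has entropy at least $\sum_jM_j$ when it is observed to precision $\lambda^J$. Lemma \ref{lem:count} allows a network only about $P(b_q+J)$.

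\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first fix $N,L,q$ and work on the time interval $[0,1]$. Let $\Lambda\ge8$ be a power of two, let $\lambda=1/\Lambda$, and let $B\ge2$. We will choose first $\Lambda$ and then $B$, depending only on $d,n,m,p$. Constants $C$ never depend on $B$, and they do not depend on $\Lambda$ before Step 5.

\textbf{Step 1 (Scales).} Put $\Sigma=\sum_{0\le j<b_q}\omega(\lambda^j)^{1/r}\in[1,b_q]$. The numbers
\[
BPb_q\,\omega(\lambda^j)^{1/r}/\Sigma\qquad(0\le j<b_q)
\]
are nonincreasing and sum to $BPb_q$. Let $J\in[1,b_q]$ be the number of them that are at least $1$. For $0\le j<J$, round the $j$-th one down to a power $M_j=2^{dk(j)}$ of $2^d$. Then $k(j)$ is nonincreasing, and
\begin{equation}\label{eq:mass}
\sum_{j<J}M_j\ge2^{-d}(BPb_q-b_q)\ge2^{-d-1}BPb_q,\qquad M_0\le BPb_q\le(NL)^{3+\log B}.
\end{equation}
Let $a=c_0(\Sigma/(BPb_q))^r$, where $c_0>0$ is a small constant fixed in Step 2. Since $\omega$ is monotone, $\sum_{j<b_q}\omega(2^{-j})^{1/r}\le\Sigma\log\Lambda$. Hence
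\begin{equation}\label{eq:amp}
aM_j^r\le c_0\,\omega(\lambda^j),\qquad a\ge c_0(B\log\Lambda)^{-r}P^{-r}A_\omega(b_q).
\end{equation}

\textbf{Step 2 (A random target).} For a binary word $u=u_1\dots u_j$ of length $|u|=j\le J$, put
\[
t_u=\frac12\sum_{l=1}^ju_l\lambda^{l-1},\qquad T_u=[t_u,t_u+\lambda^j].
\]
Thus $t_{u0}=t_u$ and $t_{u1}=t_u+\lambda^j/2$, and $T_{u0},T_{u1}$ are disjoint subintervals of $T_u$. Words of length $J$ are called leaves.

Fix $\eta\in C_c^\infty((1/4,1))$ with $\eta^{(m-1)}=1$ on $[1/2,3/4]$, and $\zeta\in C_c^\infty((0,1)^d)$ with $\partial_1^s\zeta=1$ on $[1/4,3/4]^d$. For $|u|=j<J$, let $v_u$ be a random vector with $M_j$ entries, indexed by $\nu\in\{0,\dots,2^{k(j)}-1\}^d$. All entries of all these vectors are independent and uniform on $\{0,\lambda,2\lambda,\dots,1-\lambda\}$. Define
\[
\psi_u(x)=a\,2^{-sk(j)}\sum_\nu v_{u,\nu}\,\zeta(2^{k(j)}x-\nu),\qquad f(t)=\sum_{|u|<J}\lambda^{m|u|}\,\eta\Big(\frac{t-t_u}{\lambda^{|u|}}\Big)\psi_u .
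\]
The path $f$ is smooth and compactly supported in $0<t<1$. By \eqref{eq:amp},
\[
\|\psi_u\|_{\Wnp}\le CaM_j^r\le Cc_0\,\omega(\lambda^j).
\]

At each time at most one word of each length contributes to $f$. So $\|\partial_t^lf(t)\|_{\Wnp}\le Cc_0\sum_j\lambda^j$ for $l<m$. The term of $\partial_t^mf$ indexed by $u$ vanishes outside $T_u\setminus(T_{u0}\cup T_{u1})$, and these sets are pairwise disjoint. So $\|\partial_t^mf(t)\|_{\Wnp}\le Cc_0$. For $0<h\le1$, the difference $\partial_t^mf(t+h)-\partial_t^mf(t)$ involves at most two words. A word of length $j$ contributes at most
\[
Cc_0\,\omega(\lambda^j)\min\{1,h/\lambda^j\}\le Cc_0\,\omega(h),
\]
by the two monotonicity properties of a modulus. We fix $c_0$ so small that every outcome $f$ satisfies the inequalities defining $\F^m_\omega$ on the whole real line.

For a leaf $w$, the derivative $\partial_t^{m-1}f$ is constant on $T_w$, with value $\sum_{j<J}w_{j+1}\lambda^j\psi_{w_1\dots w_j}$. Put $\delta=\lambda^J/m$, and for any path $g$ define the difference quotient
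\[
\Delta g(t)=\delta^{1-m}\sum_{l=0}^{m-1}(-1)^{m-1-l}\binom{m-1}{l}g(t+l\delta).
\]
It is a fixed weighted average of $\partial_t^{m-1}g$ over $[t,t+(m-1)\delta]$. Every $t_u$ is the left endpoint of a leaf interval. Hence
\begin{equation}\label{eq:jump}
\Delta f(t_{u1})-\Delta f(t_u)=\lambda^j\psi_u\qquad(|u|=j<J).
\end{equation}

Suppose, for a contradiction, that for each of the finitely many outcomes $f$ there is $g\in C^m([0,1];\Wsp)$ with values in $\NN(N,L,q)$ and
\begin{equation}\label{eq:assume}
\sup_{0\le t\le1}\|\partial_t^m(g-f)(t)\|_{\Wsp}\le\lambda a .
\end{equation}
Choose one such $g$ for each outcome. It may depend on all the vectors $v_u$. By \eqref{eq:assume}, $\Delta(g-f)$ is Lipschitz in $\Wsp$ with constant $\lambda a$.

\textbf{Step 3 (Observations).} Let $y$ be uniform on $[0,1)^d$ and $\xi$ uniform on $[0,1)$, independent of each other and of the $v_u$. The grids $\Gamma_j=2^{-k(j)}\Z^d\cap[0,1)^d$ have $M_j$ points, and $\Gamma_0\supseteq\dots\supseteq\Gamma_{J-1}$. For $z\in\Gamma_0$, let $J(z)\ge1$ be the number of these grids that contain $z$, so that $\sum_zJ(z)=\sum_jM_j$. Put $x_z=z+y\bmod1$, which is uniformly distributed in $\Omega$, and
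\[
X_u(z)=a^{-1}\,\partial_1^s\big(\Delta g(t_u)-\Delta g(0)\big)(x_z).
\]
Then $X_{u0}=X_u$. By \eqref{eq:jump}, the Lipschitz bound, and $\|\cdot\|_{L^1(\Omega)}\le\|\cdot\|_{L^p(\Omega)}$, we have for $|u|=j<J$
\begin{equation}\label{eq:incr}
X_{u1}(z)-X_u(z)=\lambda^j\big(a^{-1}\partial_1^s\psi_u(x_z)+e_u(z)\big),\qquad\E|e_u(z)|\le\lambda .
\end{equation}
In particular $\E|X_{u1}(z)-X_u(z)|\le C\lambda^j$. As $X_u=0$ for the empty word, $\E|X_u(z)|\le C$ for all $u$.

We round these observations to the integers
\[
Q_u(z)=\big\lfloor\Lambda^{\min\{|u|,J(z)\}}(X_u(z)+\xi)\big\rfloor,\qquad Q_u=(Q_u(z))_{z\in\Gamma_0}.
\]
In passing from length $j$ to length $j+1$, the precision increases by the factor $\Lambda$ at the points of $\Gamma_j$ and stays the same elsewhere. Let $\pi_j$ be the map that replaces each entry $i$ indexed by a point of $\Gamma_j$ with $\lfloor i/\Lambda\rfloor$ and keeps the other entries. Then $Q_u=\pi_jQ_{u0}$.

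Let $V_u$ be the collection of the vectors $v_w$ for which $w$ begins with $u$, including $w=u$. It is empty for a leaf. The quantity that we follow down the tree is
\[
H_u=H(Q_u\mid V_u,y,\xi).
\]
All entropies below are finite by \eqref{eq:ent}.

\textbf{Step 4 (Each branching adds entropy).} Fix $|u|=j<J$, and put $Z=(V_{u0},V_{u1},y,\xi)$. Then $v_u$ is independent of $Z$, and $H_u=H(Q_u\mid v_u,Z)$. Since conditioning does not increase entropy,
\[
H_{u0}+H_{u1}\ge H(Q_{u0}\mid Z)+H(Q_{u1}\mid Z)=H(Q_{u0},Q_{u1}\mid Z)+I(Q_{u0};Q_{u1}\mid Z).
\]
Because $Q_u$ is a function of $Q_{u0}$, the two terms on the right satisfy
\begin{align*}
H(Q_{u0},Q_{u1}\mid Z)&=I(v_u;Q_{u0},Q_{u1}\mid Z)+H(Q_{u0},Q_{u1}\mid v_u,Z)\\
&\ge I(v_u;Q_{u0},Q_{u1}\mid Z)+H_u,\\
I(Q_{u0};Q_{u1}\mid Z)&\ge H(Q_u\mid Z)-H(Q_u\mid Q_{u1},Z)\ge H_u-H(Q_u-\pi_jQ_{u1}).
\end{align*}
Therefore
\begin{equation}\label{eq:branch}
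H_{u0}+H_{u1}\ge2H_u+I(v_u;Q_{u0},Q_{u1}\mid Z)-H(Q_u-\pi_jQ_{u1}).
\end{equation}

We first bound the last term. The variable $\xi$ is independent of all the $X_w$. By \eqref{eq:dither} and \eqref{eq:incr}, the entry $z$ of $Q_u-\pi_jQ_{u1}$ has mean absolute value at most $C\lambda^{(j-J(z))_+}$. So \eqref{eq:ent} gives
\begin{equation}\label{eq:loss}
H(Q_u-\pi_jQ_{u1})\le C\sum_{z\in\Gamma_0}\lambda^{(j-J(z))_+/2}.
\end{equation}

Next we bound the mutual information. For $z\in\Gamma_j$, let
\[
U(z)=\big\lfloor\Lambda^{j+1}(X_u(z)+\lambda^je_u(z)+\xi)\big\rfloor-Q_{u0}(z).
\]
By \eqref{eq:dither} and \eqref{eq:incr}, $\E|U(z)|\le1$, and so $H(U)\le3M_j$. Each dyadic cube of side $2^{-k(j)}$ contains exactly one point $x_z$ with $z\in\Gamma_j$. Let $\nu(z)$ be the index of that cube. Consider the event that the fractional part of $2^{k(j)}y$ lies in $[1/4,3/4]^d$. It is determined by $y$ and has probability $2^{-d}$. On this event $a^{-1}\partial_1^s\psi_u(x_z)=v_{u,\nu(z)}$. Since $\Lambda v_{u,\nu(z)}$ is an integer, it follows that
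\[
Q_{u1}(z)-Q_{u0}(z)=\Lambda v_{u,\nu(z)}+U(z)\qquad(z\in\Gamma_j).
\]
Thus, on this event, $v_u$ is determined by $Q_{u0}$, $Q_{u1}$, $U$, and $y$. As $v_u$ takes $\Lambda^{M_j}$ values,
\[
H(v_u\mid Q_{u0},Q_{u1},Z)\le H(U)+(1-2^{-d})M_j\ln\Lambda .
\]
Subtracting this from $H(v_u\mid Z)=M_j\ln\Lambda$ gives
\begin{equation}\label{eq:gain}
I(v_u;Q_{u0},Q_{u1}\mid Z)\ge(2^{-d}\ln\Lambda-3)M_j .
\end{equation}

Insert \eqref{eq:loss} and \eqref{eq:gain} into \eqref{eq:branch}, average over the words of length $j$, and sum over $j<J$. The averages of $H_u$ telescope, and $\sum_{j<J}\lambda^{(j-J(z))_+/2}\le J(z)+2\le3J(z)$. We obtain
\[
2^{-J}\sum_{|w|=J}H_w\ge\frac12\big(2^{-d}\ln\Lambda-C\big)\sum_{j<J}M_j .
\]
Fix $\Lambda$ so large that $2^{-d}\ln\Lambda-C\ge2$. By \eqref{eq:mass}, some leaf $w$ satisfies
\begin{equation}\label{eq:large}
H(Q_w\mid y,\xi)\ge2^{-d-1}BPb_q .
\end{equation}

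\textbf{Step 5 (The entropy of a network).} Let $Y=\lceil\max_z|X_w(z)|\rceil$, so that $\E Y\le CM_0$. Almost surely,
\[
X_w(z)=\sum_{l=1}^{2m}\gamma_l\,\mathcal{D}\Phi_l(x_z)\qquad(z\in\Gamma_0),
\]
where the $\Phi_l$ are networks realizing $g(t_w+i\delta)$ and $g(i\delta)$ for $0\le i<m$, and the coefficients $\gamma_l$ are not random. Given $y$, $\xi$, and $Y$, the vector $Q_w$ is determined by comparing the numbers $X_w(z)$ with the thresholds $i\lambda^J-\xi$, where $i\in\Z$ and $|i|\le(Y+1)\Lambda^J$.

By \eqref{eq:mass}, Lemma \ref{lem:count} applies with $\mu=3+\log B$. Using also \eqref{eq:ent}, Jensen's inequality, $J\le b_q$, and $\log M_0\le\mu b_q$, we find
\[
H(Q_w\mid y,\xi)\le H(Y)+CP\big(\mu b_q+J\log\Lambda+\E\log(Y+2)\big)\le C(3+\log B)Pb_q .
\]
For a sufficiently large constant $B$, this contradicts \eqref{eq:large}. Hence there is an outcome $f$ for which no network path satisfies \eqref{eq:assume}. By \eqref{eq:amp}, $\lambda a\ge cP^{-r}A_\omega(b_q)$.

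\textbf{Step 6 (One target for all architectures).} Enumerate the triples $(N,L,q)$, and let $f_i$ be the outcome just found for the $i$-th triple. Define $f(t)=\sum_{i\ge0}f_i(t-2i)$. The supports of the summands are more than $1$ apart, so $f$ is smooth and belongs to $\F^m_\omega$. For the $i$-th triple, the required lower bound holds on the interval $[2i,2i+1]$.
\end{proof}

\end{document}
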